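\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dist}{{\rm dist}}

\title{The Complexity Exponent of Nonconvex Composite Minimization with a Given Separable Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradients and Hessian-vector products are needed to find an \(\epsilon\)-stationary point of \(f(x)+\sum_i h(x_i)\), where \(f\) is nonconvex with Lipschitz gradient and Hessian, and the convex function \(h\) is fixed and known. For every semialgebraic \(h\) with nontrivial domain, and every sufficiently large bound on \(\|\nabla^2f\|\), the dimension-free complexity is \(\epsilon^{-(4+3\alpha_*)/(2+2\alpha_*)+o(1)}\), where \(\alpha_*\in[0,1]\) is an explicit index of \(h\). A deterministic inexact proximal Newton method gives the upper bound, and the lower bound holds for all randomized algorithms. The index is governed by the sign of a fractional Laplacian of the derivative of \(\prox_h\), and it can be much larger than the H\"older exponent of that derivative. The complexity exponent is \(2\) for the \(\ell_1\) norm and \(7/4\) for every bridge penalty \(|x|^p\) with \(1<p<2\). For some semialgebraic penalties it is transcendental.
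\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \varphi(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n h(x_i).
\end{equation}
Here \(f\) is smooth and possibly nonconvex, and \(h:\R\to(-\infty,+\infty]\) is a closed convex function whose domain has more than one point. A point \(x\) is called \(\epsilon\)-stationary if its KKT residual \(\cG(x)=x-\prox_g(x-\nabla f(x))\) has norm at most \(\epsilon\). The proximal gradient method (PGM) finds such a point with \(\mathcal O(\epsilon^{-2})\) gradients~\cite[Sec.~10.3]{B17}.

Proximal Newton methods use \(\nabla^2f\) in the hope of doing better. Yet the global guarantee that Zhu~\cite{Z24} proves for an inexact proximal Newton method is again \(\mathcal O(\epsilon^{-2})\) iterations. The faster rates in~\cite{LPWY,Z24} are local, and rest on error bounds or on higher-order metric subregularity~\cite{MO15}. The model case of the latter property is \(h(x)=|x|^p\) with \(1<p<2\), whose subdifferential is \(q\)-subregular at the origin with \(q=1/(p-1)>1\). The experiments in~\cite{Z24}, on the other hand, use the \(\ell_1\) norm and its group version. This suggests a question about the regularizer itself: for which \(h\) does curvature information improve the \emph{global} rate, and by how much?

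The two extreme cases are understood. For \(g\equiv0\) and a Lipschitz Hessian, \(\epsilon^{-7/4}\) gradients and Hessian-vector products suffice up to logarithms~\cite{CDHS17,CDHS18}. Marumo and Takeda~\cite{MT} obtained \(\mathcal O(\epsilon^{-(4+3\nu)/(2+2\nu)})\) for a \(\nu\)-H\"older Hessian. The exponent \(7/4\) was shown to be optimal by Zhou~\cite{Zhou} for deterministic first-order methods, and by Zhang et al.~\cite{Zhang} for randomized ones. For the worst convex \(g\), Hamaguchi, Marumo and Takeda~\cite{HMT} recently proved that deterministic first-order methods need \(\Omega(\epsilon^{-2})\) gradients, even if \(f\) is quadratic and \(g\) is the indicator of a known polytope. They also showed that \(\Theta(\epsilon^{-3/2})\) evaluations of \(f\) are optimal when each evaluation returns the entire Hessian. For the \(\ell_1\) norm, an \(\mathcal O(\epsilon^{-3/2})\) iteration bound is known for a weaker notion of stationarity~\cite{Z25}. These results do not give the complexity for an arbitrary prescribed regularizer. We determine it under the following assumptions.

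\begin{assumption}\label{as:f}
\(f\in C^2(\R^n)\), \(\|\nabla^2f\|\le L_H\), and \(\nabla^2f\) is \(L_C\)-Lipschitz in the operator norm. The starting point satisfies \(\varphi(x_0)-\inf\varphi\le\Delta\).
\end{assumption}

An \emph{oracle call} at \((x,v)\) returns \(f(x)\), \(\nabla f(x)\) and \(\nabla^2f(x)v\). An algorithm knows \(h,n,x_0,L_H,L_C,\Delta,\epsilon\), and only its oracle calls are counted. Let \(\cN_h(\epsilon)\) be the least number of calls with which some randomized algorithm returns an \(\epsilon\)-stationary point with probability at least \(1/2\), for every \(n\) and every instance satisfying Assumption~\ref{as:f}.

Write \(P=\prox_h\) and \(s=P'\). The function \(s\) is defined almost everywhere and takes values in \([0,1]\).

\begin{assumption}\label{as:h}
There is a finite set \(Z\) such that \(s\) is \(C^1\) on \(\R\setminus Z\) and \(s'\) is bounded outside every neighborhood of \(Z\). At each \(z\in Z\), either \(s\) is Lipschitz near \(z\), or there are \(\nu\in[0,1)\) and \(s_z,c_+,c_-\in\R\) such that
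\begin{equation}\label{eq:exp}
s(z\pm t)=s_z+c_\pm t^\nu+o(t^\nu),\qquad s'(z\pm t)=\mathcal O(t^{\nu-1})\qquad(t\downarrow0),
\end{equation}
where \((c_+,c_-)\ne(0,0)\) if \(\nu>0\), and \(c_+\ne c_-\) if \(\nu=0\). In the second case we call \(z\) \emph{singular}.
\end{assumption}

Every semialgebraic \(h\) satisfies Assumption~\ref{as:h}. Indeed, \(s\) is then bounded and semialgebraic, so it is analytic off a finite set, has one-sided Puiseux expansions, and satisfies \(s'\to0\) at infinity.

At a singular point put \(\overline c=\max\{c_+,c_-\}\), \(\underline c=\min\{c_+,c_-\}\), and
\begin{equation}\label{eq:index}
\alpha_z=\begin{cases}
\nu&\text{if }\nu=0\text{ or }c_++c_-\le0,\\[2pt]
\dfrac2\pi\arg\big(\overline c\,e^{{\rm i}\pi\nu}-\underline c\big)&\text{otherwise},
\end{cases}
\end{equation}
with the argument taken in \((0,\pi)\). In the second case \(\nu<\alpha_z\le1+\nu\). We define the \emph{index} \(\alpha_*\) of \(h\) and a function \(\beta\) by
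\[
\alpha_*=\min\big(\{1\}\cup\{\alpha_z: z\text{ singular}\}\big),\qquad \beta(\alpha)=\frac{4+3\alpha}{2+2\alpha}.
\]

We prove the following results.
\begin{enumerate}
\item[(a)] We have \(\cN_h(\epsilon)=\epsilon^{-\beta(\alpha_*)+o(1)}\) for all \(L_C,\Delta>0\) and all \(L_H\ge L_0(h)\) (Theorem~\ref{th:main}). In particular, the exponent of PGM can be improved if and only if \(\prox_h\) is continuously differentiable.
\item[(b)] The upper bound is attained by an inexact proximal Newton method (Theorem~\ref{th:upper}). Its analysis replaces H\"older continuity of the Hessian by a one-sided nonlocal inequality. For \(|x|^p\), the H\"older exponent of \(s\) tends to \(0\) as \(p\uparrow2\), while the complexity exponent stays at \(7/4\).
\item[(c)] The lower bound holds for every randomized algorithm, with the given \(h\) on every coordinate (Theorem~\ref{th:lower}). The hard instance is built from a failure of the same nonlocal inequality, which is why the two bounds meet.
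\end{enumerate}

Section~\ref{sec:index} relates the index to the fractional Laplacian. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ex} computes the exponent for common regularizers, and Section~\ref{sec:con} concludes. Assumption~\ref{as:h} is in force throughout. The letter \(C\) denotes constants that do not depend on \(n\), on \(\epsilon\), or on the particular \(f\).

\section{The index of the regularizer}\label{sec:index}

For a function \(u\) on \(\R\), write \(Du(x,y)=u(x+y)+u(x-y)-2u(x)\). Up to a negative factor, \(\int_0^\infty Du(x,y)y^{-1-\alpha}dy\) is the fractional Laplacian of order \(\alpha\) of \(u\) at \(x\).

At a singular point \(z\), define
\[
\sigma_\ell(t)=\ell^{-\nu}\big(s(z+\ell t)-s_z\big),\qquad \sigma(\pm t)=c_\pm t^\nu\quad(t>0).
\]
By~\eqref{eq:exp}, \(\sigma_\ell\to\sigma\) uniformly on bounded subsets of \(\R\setminus\{0\}\) as \(\ell\downarrow0\). Since \(s\) is bounded, \(|\sigma_\ell(t)|\le C|t|^\nu\) wherever \(\sigma_\ell\) is defined. Together with the bound on \(s'\), this gives, for small \(\ell\),
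\begin{equation}\label{eq:dom}
|D\sigma_\ell(\pm1,y)|\le C\min\{y,y^\nu\}\qquad(y>0).
\end{equation}
For \(\nu<\alpha<1\) and \(\zeta\in\{-1,1\}\), let
\[
I_\alpha(\zeta)=\int_0^\infty D\sigma(\zeta,y)\,y^{-1-\alpha}\,dy .
\]
The next computation extends the classical fact that \(t_+^{\alpha/2}\) is \(\alpha\)-harmonic on the half-line; see~\cite{BV16}.

\begin{lemma}\label{lem:sign}
Let \(\nu<\alpha<1\). If \(\alpha<\alpha_z\), then \(I_\alpha(1)\) and \(I_\alpha(-1)\) are both positive. If \(\alpha>\alpha_z\), then at least one of them is negative.
\end{lemma}
\begin{proof}
If \(\nu=0\), then \(I_\alpha(\pm1)=(c_\mp-c_\pm)/\alpha\), and one of these is negative. Let \(\nu>0\). Integration by parts gives, with \({\rm B}\) the beta function,
\begin{align*}
\int_0^\infty\big((1+y)^\nu-1\big)y^{-1-\alpha}dy&=\tfrac\nu\alpha{\rm B}(1-\alpha,\alpha-\nu),\\
\int_0^\infty\big((1-y)_+^\nu-1\big)y^{-1-\alpha}dy&=-\tfrac\nu\alpha{\rm B}(1-\alpha,\nu),\\
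\int_1^\infty(y-1)^\nu y^{-1-\alpha}dy&=\tfrac\nu\alpha{\rm B}(\nu,\alpha-\nu).
\end{align*}
By Euler's reflection formula, \(I_\alpha(\pm1)=\frac\nu\alpha{\rm B}(\nu,\alpha-\nu)(\varkappa c_\pm+c_\mp)\), where
\[
\varkappa=\frac{\sin\pi\nu-\sin\pi(\alpha-\nu)}{\sin\pi\alpha}=\sin(\pi\nu)\cot\frac{\pi\alpha}2-\cos(\pi\nu).
\]
The last expression decreases strictly from \(1\) to \(-1\) as \(\alpha\) runs from \(\nu\) to \(1+\nu\). Hence \(|\varkappa|<1\), and the smaller of the two integrals has the sign of \(\varkappa\overline c+\underline c\).

If \(c_++c_-\le0\), then \(\underline c<0\) and \(|\overline c|\le|\underline c|\), so this number is negative. Otherwise \(\overline c>0\), and the number is strictly decreasing in \(\alpha\). It vanishes when \(\cot(\pi\alpha/2)=(\overline c\cos\pi\nu-\underline c)/(\overline c\sin\pi\nu)\), that is, at \(\alpha=\alpha_z\).
\end{proof}

\begin{lemma}\label{lem:sub}
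Let \(0<\alpha<\alpha_*\), and suppose that \(\alpha\) differs from the exponent \(\nu\) of every singular point. Then there is a constant \(C\) such that
\begin{equation}\label{eq:S}
J_R(x):=\int_R^\infty Ds(x,y)\,y^{-1-\alpha}\,dy\ge-C\qquad\text{for all }x\in\R,\ R>0.
\end{equation}
\end{lemma}
\begin{proof}
Since \(\alpha_*>0\), the function \(s\) is continuous. Suppose that \(J_{R_j}(x_j)\to-\infty\). As \(|Ds|\le2\), we have \(R_j\to0\). Away from the singular points \(s\) is uniformly locally Lipschitz, so \(J_R\) is uniformly bounded there. The same holds near a singular point with \(\nu>\alpha\), where \(s\) is \(\nu\)-H\"older. Along a subsequence, therefore, \(x_j\) tends to a singular point \(z\) with \(\nu<\alpha<\alpha_z\). In particular \(c_++c_->0\).

Put \(\ell_j=\max\{|x_j-z|,R_j\}\). We may assume that \((x_j-z)/\ell_j\to\zeta\) and \(R_j/\ell_j\to\rho\), where \(\max\{|\zeta|,\rho\}=1\). Dominated convergence yields
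\begin{equation}\label{eq:blow}
\ell_j^{\alpha-\nu}J_{R_j}(x_j)\longrightarrow\int_\rho^\infty D\sigma(\zeta,y)\,y^{-1-\alpha}\,dy .
\end{equation}
Here we use \(|\sigma_\ell(t)|\le C|t|^\nu\) if \(\rho=1\). If \(\rho<1\), then \(|x_j-z|=\ell_j\) for large \(j\), and we use~\eqref{eq:dom}. To reach a contradiction, it suffices to show that the limit in~\eqref{eq:blow} is positive.

For \(\zeta=0\) this is clear, since \(D\sigma(0,y)=(c_++c_-)y^\nu\). Otherwise, homogeneity and reflection reduce the claim to \(\zeta=1\) with an arbitrary \(\rho\ge0\). On \((0,1]\), the function \(D\sigma(1,\cdot)\) has the sign of \(-c_+\). On \((1,\infty)\), its derivative is
\[
\nu(y-1)^{\nu-1}\Big[c_+\Big(\frac{y-1}{y+1}\Big)^{1-\nu}+c_-\Big],
\]
and the bracket moves monotonically from \(c_-\) to \(c_++c_->0\). If \(c_+<0\), it follows that \(D\sigma(1,\cdot)>0\) everywhere. If \(c_+\ge0\), it follows that \(D\sigma(1,\cdot)\) is nonpositive on an initial interval and positive afterwards. In both cases the integral from \(\rho\) to \(\infty\) either has a positive integrand or is at least \(I_\alpha(1)\), which is positive by Lemma~\ref{lem:sign}.
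\end{proof}

\begin{lemma}\label{lem:scale}
For \(\gamma\in(0,1]\), the function \(\gamma h\) satisfies Assumption~\ref{as:h} and has the same index as \(h\).
\end{lemma}
\begin{proof}
Put \(\tilde z=\gamma z+(1-\gamma)P(z)\). Since \(z-P(z)\in\partial h(P(z))\), we have \(\prox_{\gamma h}(\tilde z)=P(z)\). Thus
\[
\frac{d\tilde z}{dz}=\gamma+(1-\gamma)s(z)\in[\gamma,1],\qquad \prox_{\gamma h}'(\tilde z)=\frac{s(z)}{\gamma+(1-\gamma)s(z)}.
\]
The last expression is a smooth function of \(s(z)\) with positive derivative. So Lipschitz points, jumps and the bounds on \(s'\) are preserved. At a singular point with \(\nu>0\), the derivative \(d\tilde z/dz\) is continuous. Hence \(\nu\) is unchanged, and \(c_+\) and \(c_-\) are multiplied by the same positive number.
\end{proof}

\section{Inexact proximal Newton method}\label{sec:upper}

In this section Assumption~\ref{as:f} holds and \(\alpha\) is fixed as in Lemma~\ref{lem:sub}. We assume \(L_H\le1/2\). This loses nothing: replacing \((f,h)\) by \((\gamma f,\gamma h)\) preserves the index by Lemma~\ref{lem:scale}, and the residual of the scaled problem has norm at least \(\gamma\|\cG(x)\|\) \cite[Th.~10.9]{B17}.

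\subsection{The model and the method}

Let \(H_k=\nabla^2f(x_k)\), and let \(q_k\) be the second-order Taylor polynomial of \(f\) at \(x_k\). We keep the nonconvex model \(q_k+g\) and work with its forward-backward envelope~\cite{PB13},
\[
E_k(x)=\min_y\Big\{q_k(x)+\langle\nabla q_k(x),y-x\rangle+\tfrac12\|y-x\|^2+g(y)\Big\}.
\]
The minimizer is \(T_k(x)=\prox_g(x-\nabla q_k(x))\). If \(\hat h\) denotes the Moreau envelope of \(h\), then \(\hat h''=1-s\) and
\begin{equation}\label{eq:fbe}
\begin{aligned}
E_k(x)&=q_k(x)-\tfrac12\|\nabla q_k(x)\|^2+\sum_i\hat h\big((x-\nabla q_k(x))_i\big),\\
\nabla E_k(x)&=(I-H_k)(x-T_k(x)).
\end{aligned}
\end{equation}
With \(\chi(t)=t^3/(1+t)\) and \(\mu=27(1+L_C)\), define
\[
W_k(x)=E_k(x)+\mu\chi(\|x-x_k\|).
\]
The Hessian of \(x\mapsto\chi(\|x\|)\) is bounded and Lipschitz with absolute constants. Hence \(W_k\in C^2\) and \(\|\nabla^2W_k\|\le L_W\), where \(L_W\) depends only on \(L_C\). By~\eqref{eq:fbe}, a bounded number of products with \(H_k\) gives \(\nabla W_k\) at a point, or an explicit formula for \(W_k\) on a whole line.

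\begin{lemma}\label{lem:model}
If \(\|\cG(x_k)\|\le1/\mu\), then for every \(x\),
\begin{itemize}
\item[(a)] \(\varphi(T_k(x))-\varphi(x_k)\le W_k(x)-W_k(x_k)\); in particular, \(W_k\) is bounded below;
\item[(b)] \(\|\cG(x)\|\le2\|\nabla W_k(x)\|+C\|x-x_k\|^2\).
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put \(y=T_k(x)\), \(t=\|y-x_k\|\) and \(G=\|\cG(x_k)\|\). Since \(\|H_k\|\le1\), we have \(q_k(y)+g(y)\le E_k(x)\). The map \(T_k\) is \(\frac32\)-Lipschitz, so \(t\le\frac32\|x-x_k\|+G\). Therefore
\begin{align*}
f(y)-q_k(y)&\le\min\{L_Ct^3/6,\ t^2/2\}\le(1+L_C)\chi(t)\\
&\le(1+L_C)\big(27\chi(\|x-x_k\|)+8G^3\big)\le\mu\chi(\|x-x_k\|)+G^2/2 .
\end{align*}
Thus \(\varphi(y)\le W_k(x)+G^2/2\). The problem defining \(E_k(x_k)\) is \(1\)-strongly convex, which gives \(W_k(x_k)\le\varphi(x_k)-G^2/2\).

(b) We have \(\|\cG(x)\|\le\|x-T_k(x)\|+\frac{L_C}2\|x-x_k\|^2\). Now use \(\|x-T_k(x)\|\le2\|\nabla E_k(x)\|\) and \(\chi'(t)\le3t^2\).
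\end{proof}

The next lemma is the key step. Although \(\nabla^2W_k\) may vary quickly, negative curvature at one point forces a large decrease somewhere on the same line, possibly far away.

\begin{lemma}\label{lem:line}
There is a constant \(C_1\) such that every restriction \(\psi(t)=W_k(w+td)\) with \(\|d\|=1\) satisfies
\begin{equation}\label{eq:line}
\psi''(t)\ge-\frac{\psi(t)-\inf\psi}{R^2}-C_1R^\alpha\qquad\text{for all }t\in\R,\ R>0.
\end{equation}
\end{lemma}
\begin{proof}
We may take \(t=0\). Put \(z=w-\nabla q_k(w)\) and \(v=(I-H_k)d\). By~\eqref{eq:fbe},
\[
\psi''(t)=\psi_1(t)-\sum_iv_i^2\,s(z_i+tv_i),
\]
where \(\psi_1\) is bounded and Lipschitz with uniform constants. Since \(0<\alpha<1\) and \(\sum_i|v_i|^{2+\alpha}\le(3/2)^3\), inequality~\eqref{eq:S} gives, for every \(R>0\),
\begin{equation}\label{eq:super}
\int_R^\infty D\psi''(0,y)y^{-1-\alpha}dy\le C-\sum_{v_i\ne0}|v_i|^{2+\alpha}J_{|v_i|R}(z_i)\le C_1 .
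\end{equation}
Taylor's formula reads \(t^{-2}D\psi(0,t)-\psi''(0)=\int_0^1(1-\rho)D\psi''(0,\rho t)\,d\rho\). We integrate it against \(t^{-1-\alpha}\) over \((R,\infty)\) and apply~\eqref{eq:super} with \(\rho R\) in place of \(R\). This gives
\[
\int_R^\infty D\psi(0,t)\,t^{-3-\alpha}dt-\frac{\psi''(0)}{\alpha R^\alpha}\le C_1 .
\]
Finally, use \(D\psi(0,t)\ge-2(\psi(0)-\inf\psi)\) and \(2\alpha/(2+\alpha)\le1\).
\end{proof}

Given \(R>0\) with \(R\le1/\mu\) and \(R^\alpha\le3/4\), set
\[
\eta=(2+2C_1)R^\alpha,\quad L=L_W+2\eta,\quad\tau=\sqrt{\eta/L},\quad \bar\jmath=\lceil\tau^{-1}\log(L/\eta)\rceil .
\]
Algorithm~\ref{alg} treats a regularized model as if it were strongly convex, and examines this hypothesis afterwards. That strategy is due to Carmon et al.~\cite{CDHS17}. The inner loop is the estimate sequence method~\cite{N04} with a line search, as in~\cite{DFR18}. By the line through two equal points we mean that single point.

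\begin{algorithm}[ht]
\caption{Inexact proximal Newton method with long line searches.}\label{alg}
\begin{algorithmic}[1]
\FOR{\(k=0,1,\dots\)}
\IF{\(\|\cG(x_k)\|>R\)}
\STATE set \(x_{k+1}=x_k-\cG(x_k)\);
\ELSE
\STATE set \(F=W_k+\eta\|\cdot-x_k\|^2\) and \(u_0=v_0=x_k\);
\FOR{\(j=0,\dots,\bar\jmath-1\)}
\STATE let \(y_j\) minimize \(F\) on the line through \(u_j\) and \(v_j\);
\STATE set \(u_{j+1}=y_j-\nabla F(y_j)/L\) and \(v_{j+1}=(1-\tau)v_j+\tau(y_j-\nabla F(y_j)/\eta)\);
\ENDFOR
\STATE set \(\hat u=u_{\bar\jmath}-\nabla F(u_{\bar\jmath})/L\);
\STATE search the lines through \(\hat u\) and each of \(y_0,\dots,y_{\bar\jmath-1},u_{\bar\jmath}\) for a point \(x\) with \(W_k(x)<W_k(x_k)-R^{2+\alpha}\);
\STATE if there is such a point, set \(x_{k+1}=T_k(x)\); otherwise return \(u_{\bar\jmath}\).
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:model}(a), \(F\) is coercive, so the points \(y_j\) exist. All searches concern explicitly known functions of one variable. An outer iteration therefore uses \(\mathcal O(\bar\jmath)\) oracle calls.

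\subsection{Global convergence}

\begin{lemma}\label{lem:return}
If Algorithm~\ref{alg} returns \(u_{\bar\jmath}\), then \(\|\cG(u_{\bar\jmath})\|\le C_2R^{1+\alpha}\) for a constant \(C_2\).
\end{lemma}
\begin{proof}
Put \(\underline W=W_k(x_k)-R^{2+\alpha}\). We have \(W_k\ge\underline W\) on all searched lines. The inner loop never increases \(F\). Hence each \(x\in\{y_0,\dots,y_{\bar\jmath-1},u_{\bar\jmath},\hat u\}\) satisfies \(W_k(x)+\eta\|x-x_k\|^2\le W_k(x_k)\), and so \(\|x-x_k\|\le R\).

Let \(M\) be the maximum of \(W_k-\underline W\) on the segment \([y_j,\hat u]\). By Lemma~\ref{lem:line}, the second derivative of \(W_k\) along this segment is at least \(-(MR^{-2}+C_1R^\alpha)\). The segment has length at most \(2R\), and \(W_k-\underline W\le R^{2+\alpha}\) at its ends. Thus
\[
M\le R^{2+\alpha}+(MR^{-2}+C_1R^\alpha)(2R)^2/8,
\]
that is, \(M\le(2+C_1)R^{2+\alpha}\). The second derivative of \(W_k\) along the segment is therefore at least \(-\eta\), and that of \(F\) is at least \(\eta\). Consequently \(F(\hat u)\ge l_j(\hat u)\), where
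\[
l_j(x)=F(y_j)+\langle\nabla F(y_j),x-y_j\rangle+\tfrac\eta2\|x-y_j\|^2 .
\]

Define \(\Theta_0=F(x_k)+\frac\eta2\|\cdot-x_k\|^2\) and \(\Theta_{j+1}=(1-\tau)\Theta_j+\tau l_j\). Then \(\Theta_j=\Theta_j^*+\frac\eta2\|\cdot-v_j\|^2\) for some number \(\Theta_j^*\). We show by induction that \(\Theta_j^*\ge F(u_j)\). Write \(\xi=\nabla F(y_j)\). The line search gives \(\xi\perp v_j-y_j\) and \(F(y_j)\le F(u_j)\), so
\begin{align*}
\Theta_{j+1}^*&=(1-\tau)\Theta_j^*+\tau\Big(F(y_j)-\frac{\|\xi\|^2}{2\eta}\Big)+\frac{\tau(1-\tau)\eta}2\Big\|v_j-y_j+\frac\xi\eta\Big\|^2\\
&\ge F(y_j)-\frac{\tau^2\|\xi\|^2}{2\eta}=F(y_j)-\frac{\|\xi\|^2}{2L}\ge F(u_{j+1}).
\end{align*}
Since \(l_j(\hat u)\le F(\hat u)\) for all \(j\), we obtain
\[
\frac{\|\nabla F(u_{\bar\jmath})\|^2}{2L}\le F(u_{\bar\jmath})-F(\hat u)\le(1-\tau)^{\bar\jmath}\big(\Theta_0(\hat u)-F(\hat u)\big)\le\frac\eta LR^{2+\alpha}.
\]
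Hence \(\|\nabla W_k(u_{\bar\jmath})\|\le\sqrt{2\eta R^{2+\alpha}}+2\eta R\le CR^{1+\alpha}\). Lemma~\ref{lem:model}(b) finishes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:f} and~\ref{as:h} hold, and let \(\alpha\in(0,\alpha_*)\) be as in Lemma~\ref{lem:sub}. For small \(\epsilon\), Algorithm~\ref{alg} with \(R=(\epsilon/C_2)^{1/(1+\alpha)}\) returns an \(\epsilon\)-stationary point after \(\mathcal O(\epsilon^{-\beta(\alpha)}\log(1/\epsilon))\) oracle calls. The implied constant does not depend on \(n\).
\end{theorem}
\begin{proof}
A proximal gradient step in line~3 decreases \(\varphi\) by at least \((1-L_H/2)R^2\ge R^{2+\alpha}\). By Lemma~\ref{lem:model}(a), so does a step in line~12 decrease \(\varphi\) by at least \(R^{2+\alpha}\). Hence the algorithm returns within \(\Delta R^{-2-\alpha}+1\) outer iterations. Each uses \(\mathcal O(R^{-\alpha/2}\log(1/R))\) calls, and \((2+\frac32\alpha)/(1+\alpha)=\beta(\alpha)\). The output is \(\epsilon\)-stationary by Lemma~\ref{lem:return}.
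\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] When \(L_H\le1/2\), the proof uses nothing about \(h\) except the continuity of \(s\) and inequality~\eqref{eq:S}.
\item[(ii)] The point \(y=x-\cG(x)\) lies in \({\rm dom}(g)\) and satisfies \(\dist(0,\partial\varphi(y))\le(1+L_H)\|\cG(x)\|\). Conversely, \(\|\cG(x)\|\le\dist(0,\partial\varphi(x))\). All our exponents therefore hold for this stationarity measure as well.
\end{itemize}
\end{remark}

\section{The lower bound}\label{sec:lower}

In this section \(\alpha\) is fixed, with either \(\alpha=1\) or \(\alpha_*<\alpha<1\). Since \(P\) is not constant, we can fix \(b_*\notin Z\) with \(s_*:=s(b_*)>0\). Put
\[
\Lambda=2+2/s_*,\qquad L_0=25+6/s_* .
\]
We first combine coordinates so that they act as one variable with a potential close to a multiple of \(|w|^{2+\alpha}\), plus a quadratic. We then arrange such variables in a chain. Finally we hide the chain, without rotating the coordinates on which \(h\) acts. Every nonsmooth function below is the sum of a convex function and a smooth function, and \(\partial\) has its usual meaning for such sums.

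\subsection{Blocks of coordinates}

A \emph{block} consists of two vectors \(a,b\) of equal length with \(\|a\|^2\le2\), and a function \(\theta\in C^2(\R)\) with \(\theta(0)=\theta'(0)=0\) and \(0\le\theta''\le\Lambda\). Let \(g_b(x)=\sum_jh(x_j)+\frac12\|x-b\|^2\). Its minimizer is \(P(b)\), where \(P\) acts componentwise. The \emph{potential} of the block is \(\Psi=\theta+\hat\Psi\), where
\[
\hat\Psi(w)=\inf\big\{g_b(x)-g_b(P(b)):\ a^\top(x-P(b))=w\big\}.
\]
The function \(\hat\Psi\) is closed, convex and nonnegative, and \(\hat\Psi(0)=0\). Since \(P(b+ua)\) is the unique minimizer of \(g_b(x)-ua^\top x\),
\begin{equation}\label{eq:Pi}
u\in\partial\hat\Psi(w)\iff w=\Pi(u):=a^\top\big(P(b+ua)-P(b)\big).
\end{equation}
We use two operations on blocks.
\begin{itemize}
\item \emph{Replication.} Take \(N\) copies of \((a/\sqrt N,b)\), and replace \(\theta\) by \(N\theta(\cdot/\sqrt N)\). The new potential is \(N\Psi(\cdot/\sqrt N)\), and the Lipschitz constant \({\rm Lip}(\theta'')\) is divided by \(\sqrt N\).
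\item \emph{Recentering.} If \(\Psi\) is differentiable at \(\bar w\), then \(\Psi(\bar w+w)-\Psi(\bar w)-\Psi'(\bar w)w\) is again a potential. To see this, replace \(b\) by \(b+\hat\Psi'(\bar w)a\) and recenter \(\theta\) in the same way.
\end{itemize}

Given blocks \((a^i,b^i,\theta_i)\) with potentials \(\Psi_i\), a symmetric matrix \(A\) and a vector \(l\), define an instance of~\eqref{eq:P} in the variable \(x=(x^i)_i\) by
\begin{equation}\label{eq:inst}
\begin{gathered}
f(x)=\tfrac12\sum_i\|x^i-b^i\|^2+F(w(x)),\qquad x_0^i=P(b^i),\\
w(x)_i=(a^i)^\top(x^i-x_0^i),\qquad F(w)=\tfrac12w^\top Aw+l^\top w+\sum_i\theta_i(w_i).
\end{gathered}
\end{equation}
Its \emph{reduced objective} is \(\Phi(w)=\frac12w^\top Aw+l^\top w+\sum_i\Psi_i(w_i)\).

\begin{lemma}\label{lem:red}
An oracle call for~\eqref{eq:inst} can be answered with two products with \(A\). Suppose that \(\|A\|\le10+1/s_*\) and \({\rm Lip}(\theta_i'')\le L_C/3\) for all \(i\). Then:
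\begin{itemize}
\item[(a)] \(\|\nabla^2f\|\le L_0\), \(\nabla^2f\) is \(L_C\)-Lipschitz, and \(\varphi(x_0)-\inf\varphi=-\inf\Phi\);
\item[(b)] for every \(x\) there is \(w'\) such that \(\|w'-w(x)\|\le\sqrt2\|\cG(x)\|\) and \(\dist(0,\partial\Phi(w'))\le L_0\|\cG(x)\|\).
\end{itemize}
\end{lemma}
\begin{proof}
The first claim follows from the chain rule. The affine map \(w(\cdot)\) is \(\sqrt2\)-Lipschitz, and \(\|\nabla^2F\|\le12+3/s_*=(L_0-1)/2\). This gives the smoothness bounds. Minimizing over \(x\) with \(w(x)\) fixed gives the formula for the gap.

For (b), put \(u=-\nabla F(w(x))\) and \(w'=w(x-\cG(x))\). The \(i\)th block of \(x-\nabla f(x)\) is \(b^i+u_ia^i\), so \(w'_i=\Pi_i(u_i)\). By~\eqref{eq:Pi}, \(\nabla F(w')-\nabla F(w(x))\in\partial\Phi(w')\).
\end{proof}

The next lemma is the only place where the index enters the lower bound.

\begin{lemma}\label{lem:block}
Let \(\delta\in(0,1/2)\) and \(L_C>0\). There are \(c,c_1,\rho_1>0\) and \(\lambda\ge s_*\) with the following property. For each \(r\in(0,\rho_1]\) there is a block with \({\rm Lip}(\theta'')\le L_C/3\), whose potential is differentiable on \([-\rho_1,\rho_1]\), such that every \(\xi\in\partial\Psi(w)-w/\lambda\) satisfies
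\begin{align}
\big|\xi-c\,w|w|^\alpha\big|&\le\delta c\,(|w|^\alpha+r^\alpha)|w|&&\text{if }|w|\le\rho_1,\label{eq:near}\\
w\xi&\ge c_1w^2&&\text{if }|w|\ge\rho_1.\label{eq:far}
\end{align}
For \(\alpha=1\) one may take \(r=0\) and \(\lambda=s_*\).
\end{lemma}
\begin{proof}
Replication preserves~\eqref{eq:near} and~\eqref{eq:far}, with \((c,\rho_1,r)\) replaced by \((cN^{-\alpha/2},\sqrt N\rho_1,\sqrt Nr)\). So it suffices to bound \({\rm Lip}(\theta'')\) independently of \(r\). For a constant \(\rho_0>0\) chosen below, we take
\[
\theta'(w)=\Lambda\,\frac{w|w|}{\rho_0+|w|}.
\]
Then \(0\le\theta''\le\Lambda\) and \({\rm Lip}(\theta'')\le2\Lambda/\rho_0\). We have \(\xi=\theta'(w)+u-w/\lambda\) with \(u\in\partial\hat\Psi(w)\), and \(wu\ge0\). Hence \(w\xi\ge(\Lambda/2-1/s_*)w^2=w^2\) for \(|w|\ge\rho_0\). It remains to treat \(|w|\le\rho_0\).

\emph{The case \(\alpha=1\).} Take one coordinate with \((a,b)=(1,b_*)\), and let \(\lambda=s_*\). By~\eqref{eq:Pi}, near \(w=0\) the number \(u\) is unique and satisfies \(|u-w/\lambda|\le C_3w^2\). Choose \(\rho_0\) within this neighborhood and so small that \(c:=\Lambda/\rho_0\ge4C_3/\delta\). Then~\eqref{eq:near} holds with \(r=0\) and \(\rho_1=\delta\rho_0/2\). Moreover \(w\xi\ge c|w|^3/4\) for \(|w|\le\rho_0\), which gives~\eqref{eq:far}.

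\emph{The case \(\alpha_*<\alpha<1\).} By Lemma~\ref{lem:sign}, there are a singular point \(z\) with \(\nu<\alpha\) and a sign \(\zeta\) with \(I_\alpha(\zeta)<0\). For \(\vartheta\in(0,1)\) put
\[
a_j=\vartheta^{j(\alpha-\nu)/(2+\nu)},\qquad\ell_j=a_j\vartheta^j .
\]
Choose \(j_0\) so large that \(2\sum_{j\ge j_0}a_j^2\le1\) and that~\eqref{eq:dom} applies to \(\ell_j\) for all \(j\ge j_0\). The block has one coordinate with \((a,b)=(1,b_*)\). For each \(j_0\le j\le j_1\) it has two more coordinates, with \((a,b)=(\pm a_j,\ z+\zeta\ell_j)\). Set
\[
\lambda=s_*+2\sum_{j\ge j_0}a_j^2s(z+\zeta\ell_j)\in[s_*,2],\qquad S(u)=\sum_{j\ge j_0}a_j^2\,Ds(z+\zeta\ell_j,a_j|u|).
\]
For \(u\) outside a countable set, which we ignore,
\begin{equation}\label{eq:Pid}
\big|\Pi'(u)-\lambda-S(u)\big|\le|s(b_*+u)-s_*|+2\sum_{j>j_1}a_j^2 .
\end{equation}
Put \(y_j=|u|\vartheta^{-j}\). Since \(a_j|u|=\ell_jy_j\) and \(a_j^2\ell_j^\nu=\vartheta^{j\alpha}\), we have
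\[
\frac{S(u)}{|u|^\alpha}=\sum_{j\ge j_0}y_j^{-\alpha}D\sigma_{\ell_j}(\zeta,y_j)=\sum_{j\in\mathbb Z}y_j^{-\alpha}D\sigma(\zeta,y_j)+o(1)\qquad(u\to0).
\]
Indeed, by~\eqref{eq:dom} the terms with \(y_j\) outside a large compact subset of \((0,\infty)\) have a uniformly small sum. The remaining terms are bounded in number, and their indices \(j\) tend to infinity as \(u\to0\).

Multiplied by \(\log(1/\vartheta)\), the sum over \(\mathbb Z\) is a Riemann sum for \(I_\alpha(\zeta)\) in the variable \(\log y\). In this variable the integrand is bounded, has at most one discontinuity, and decays exponentially in both directions. So the Riemann sums converge to \(I_\alpha(\zeta)\) as \(\vartheta\uparrow1\), uniformly in \(u\).

Let \(\delta'>0\) be small. Fix \(\vartheta\) close to \(1\) and put \(\tilde c=-I_\alpha(\zeta)/\log(1/\vartheta)>0\). Next fix a small \(u_0>0\), and finally take \(j_1\) large, depending on \(r\). Since \(s(b_*+u)-s_*=\mathcal O(|u|)\), inequality~\eqref{eq:Pid} gives, for almost every \(|u|\le u_0\),
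\[
\big|\Pi'(u)-\lambda+\tilde c|u|^\alpha\big|\le\delta'\tilde c\,(|u|^\alpha+r^\alpha),\qquad|\Pi'(u)-\lambda|\le\delta'\lambda .
\]
Put \(\rho_0=\lambda u_0/4\) and \(c=\tilde c/((1+\alpha)\lambda^{2+\alpha})\). The function \(\Pi\) is nondecreasing on \(\R\). So for \(|w|\le\rho_0\) the equation \(w=\Pi(u)\) has a unique solution, and it satisfies \(|u|<u_0\) and \(|w-\lambda u|\le\delta'\lambda|u|\). We integrate the first estimate and substitute \(u=(1+\mathcal O(\delta'))w/\lambda\). If \(\delta'\) is small enough in terms of \(\delta\) and \(s_*\), this gives
\[
\big|u-w/\lambda-c\,w|w|^\alpha\big|\le\tfrac\delta2c\,(|w|^\alpha+r^\alpha)|w|\qquad(|w|\le\rho_0).
\]
As \(\theta'(w)=\mathcal O(w^2)\) and \(\alpha<1\), estimate~\eqref{eq:near} follows for a small \(\rho_1<\rho_0\) independent of \(r\). For \(r\le\rho_1\le|w|\le\rho_0\), the last display and \(w\theta'(w)\ge0\) give \(w\xi\ge\frac12c\rho_1^\alpha w^2\). This proves~\eqref{eq:far}.
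\end{proof}

\subsection{A chain of blocks}

Let \(v_0(t)=(t-1)|t-1|^\alpha+1-(1+\alpha)t\). On \((-\infty,1]\) this function is strictly concave, and \(v_0(0)=v_0'(0)=0\). Hence \(v_0\le0\) on \((-\infty,1]\), and \(v_0(t)\le-8\kappa|t|\) for \(t\le-1/2\), where
\[
\kappa=\min\{-v_0(-1/2)/4,\ 1/24\}>0 .
\]
Take \(\Psi\) from Lemma~\ref{lem:block}, and let \(\Psi^{(1)}\) be its recentering at \(-r\). Put
\[
\eta=cr^\alpha,\qquad V(t)=\frac{\Psi^{(1)}(rt)-r^2t^2/(2\lambda)}{\eta r^2}-\frac{1+\alpha}2t^2 .
\]

\begin{lemma}\label{lem:V}
There are \(\delta\) and \(C\), depending only on \(\alpha\), such that for all small \(r\) and all \(v\in\partial V(t)\),
\[
v\le\kappa/8\ \text{ if }t\le1,\qquad v\le-4\kappa|t|\ \text{ if }t\le-\tfrac12,\qquad tv\ge t^2-C .
\]
Moreover, \(V(t)\ge t^2/2-C\) for all \(t\).
\end{lemma}
\begin{proof}
Let \(\tilde\xi(t)=(\partial\Psi(rt)-rt/\lambda)/(\eta r)\). Then \(\partial V(t)=\tilde\xi(t-1)-\tilde\xi(-1)-(1+\alpha)t\). Put \(\bar t=21^{1/\alpha}\). By~\eqref{eq:near}, \eqref{eq:far} and \(c_1/\eta\to\infty\), for small \(r\) we have \(|\tilde\xi(-1)|\le2\), and \(t\tilde\xi(t)\ge10t^2\) whenever \(|t|\ge\bar t\). Hence \(tv\ge t^2\) for \(|t|\ge\bar t+1\).

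For \(|t|\le\bar t+1\), estimate~\eqref{eq:near} gives \(|v-v_0(t)|\le C\delta\). Choose \(\delta\) so that this is at most \(\kappa/8\). The three bounds on \(v\) follow, and the bound on \(V\) follows by integration from \(V(0)=0\).
\end{proof}

We fix this \(\delta\). Following the block-chain idea of Zhou~\cite{Zhou}, which builds on~\cite{CDHS21}, we join copies of \(V\) by long quadratic paths. Let \(r\) be so small that \(m=\lfloor\eta^{-1/2}\rfloor\ge2\), and define a symmetric \(m\times m\) matrix \(K\) by
\[
y^\top Ky=\|y\|^2+m^2\sum_{j<m}(y_j-y_{j+1})^2 .
\]
Since \(K\) is an M-matrix, \(k=K^{-1}e_1\) is nonnegative. Summing rows of \(Kk=e_1\) gives \(\sum_jk_j=1\) and \(m^2(k_j-k_{j+1})=\sum_{i>j}k_i\). So \(k_j\) is nonincreasing, and \(k_1-k_m=m^{-2}\sum_i(i-1)k_i\le1/(2m)\). Therefore \(k_m\ge1/(2m)\) and \(\|k\|^2\le k_1\le3/(2m)\). With \(\gamma=\sqrt{\kappa/k_m}\), we get
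\begin{equation}\label{eq:green}
\gamma^2\le2\kappa m,\qquad\gamma^2\|K^{-1}e_1\|^2=\gamma^2\|K^{-1}e_m\|^2\le\gamma^2k_1\le3\kappa .
\end{equation}

Let \(T\ge2\) and \(Q=T+(T-1)m\). Write \(\omega=(t_1,y^1,t_2,\dots,y^{T-1},t_T)\in\R^Q\), with \(t_i\in\R\) and \(y^i\in\R^m\). Put \(d^i=y^i-\gamma K^{-1}(t_ie_1+t_{i+1}e_m)\) and
\[
\Gamma(\omega)=\sum_{i=1}^TV(t_i)-\kappa t_1+\sum_{i=1}^{T-1}\Big(\tfrac12(d^i)^\top Kd^i-\kappa t_it_{i+1}\Big).
\]
By the choice of \(\gamma\), the \(i\)th term of the last sum equals
\begin{equation}\label{eq:tri}
\tfrac12(y^i)^\top Ky^i-\gamma(t_iy_1^i+t_{i+1}y_m^i)+\tfrac12\gamma^2k_1(t_i^2+t_{i+1}^2).
\end{equation}
Thus \(\Gamma\) couples only consecutive coordinates of \(\omega\).

\begin{lemma}\label{lem:chain}
With \(C\) depending only on \(\alpha\), the following hold.
\begin{itemize}
\item[(a)] \(\Gamma(\omega)\ge\|\omega\|^2/6-CT\), and \(\langle\xi,\omega\rangle\ge\|\omega\|^2/3-CT\) for every \(\xi\in\partial\Gamma(\omega)\).
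\item[(b)] If \(\dist(0,\partial\Gamma(\omega))\le\kappa/8\), then \(t_T>1\).
\end{itemize}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:green} and \(\kappa\le1/24\), we have \(\|\omega\|^2\le2\|t\|^2+2\|d\|^2\). Lemma~\ref{lem:V} and \(K\succeq I\) give
\[
\Gamma(\omega)\ge(\tfrac12-2\kappa)\|t\|^2+\tfrac12\|d\|^2-CT,\quad\langle\xi,\omega\rangle\ge(1-3\kappa)\|t\|^2+\|d\|^2-CT .
\]

(b) Put \(t_0=1\) and \(t_{T+1}=0\). The \(y^i\)-component of a subgradient is \(Kd^i\). Its \(t_i\)-component is
\[
v_i-\kappa(t_{i-1}+t_{i+1})-\gamma\langle K^{-1}e_1,Kd^i\rangle-\gamma\langle K^{-1}e_m,Kd^{i-1}\rangle,
\]
where \(v_i\in\partial V(t_i)\) and \(d^0=d^T=0\). Since \(\sqrt{3\kappa}\le1/2\), the hypothesis and~\eqref{eq:green} give
\[
|v_i-\kappa(t_{i-1}+t_{i+1})|\le\kappa/4\qquad(1\le i\le T).
\]
Suppose that the smallest \(t_i\) is less than \(-1/2\). Then \(v_i\ge-2\kappa|t_i|-\kappa/4>-4\kappa|t_i|\), contrary to Lemma~\ref{lem:V}. So all \(t_i\ge-1/2\). If \(t_{i-1}\ge1\), we now get \(v_i\ge\kappa/4\), and Lemma~\ref{lem:V} forces \(t_i>1\). Induction from \(t_0=1\) proves the claim.
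\end{proof}

\subsection{Hiding the chain}

We take \(2n_0\) indices, \(n_0\) of type~1 and \(n_0\) of type~2. The coordinates \(t_i\) of \(\omega\) have type~1, and the others have type~2. Fix an index \(i_1\) of type~1. Choose \(\mathbf i=(i_1,\dots,i_Q)\) uniformly among the sequences of distinct indices of the right types that start with \(i_1\). For a \(Q\times Q\) matrix \(B\), let \(B_{\mathbf i}\) be the matrix of order \(2n_0\) that equals \(B\) in the rows and columns \(\mathbf i\), and is zero elsewhere.

Independently, let \(Y\) be a GOE matrix of order \(2n_0\) with off-diagonal variance \(1/(2n_0)\). Then \(\PP(\|Y\|\le3)\to1\) as \(n_0\to\infty\) \cite{AGZ}. Masking a planted matrix by \(Y\), and comparing likelihoods, is the method of Simchowitz, El Alaoui and Recht~\cite{SER18}. We need the following version for a path, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:hide}
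Fix a symmetric tridiagonal \(Q\times Q\) matrix \(B\) and a number \(\varsigma>0\). For each \(n_0\), consider any randomized algorithm that makes at most \(Q-2\) adaptive products with \(B_{\mathbf i}+\varsigma Y\) and returns a unit vector \(v\). Then \(v_{i_Q}\to0\) in probability as \(n_0\to\infty\).
\end{lemma}

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:h} hold, and let \(L_H\ge L_0\) and \(L_C,\Delta>0\). If \(\alpha=1\) or \(\alpha_*<\alpha<1\), then \(\cN_h(\epsilon)=\Omega(\epsilon^{-\beta(\alpha)})\) as \(\epsilon\downarrow0\).
\end{theorem}
\begin{proof}
\emph{The instance.} Define \(r\) by \(\eta r=cr^{1+\alpha}=16L_0\epsilon/\kappa\). Each index of type~1 receives the block with potential \(\Psi^{(1)}\). Each index of type~2 receives the \(N\)-fold replication of the block of Lemma~\ref{lem:block} for exponent \(1\), taken with the parameter \(r\) of that lemma equal to \(0\). Call its potential \(\Psi^{(2)}\), and put
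\[
U(y)=\frac{\Psi^{(2)}(ry)-r^2y^2/(2s_*)}{\eta r^2}.
\]
By~\eqref{eq:near} and~\eqref{eq:far}, we have \(y\,\partial U(y)\ge0\), and hence \(U\ge0\). Also \(\partial U\to0\) uniformly on bounded sets as \(N\to\infty\).

For \(\bar\omega\in\R^{2n_0}\), let \(\omega=(\bar\omega_{i_1},\dots,\bar\omega_{i_Q})\). With \(0<\varsigma\le1/24\), define
\[
\bar\Phi(\bar\omega)=\Gamma(\omega)+\sum_{i,j}U(y_j^i)+\sum_{i\notin\mathbf i}\Big(\frac{\bar\omega_i^2}2+\frac{\Psi_i(r\bar\omega_i)}{\eta r^2}\Big)+\frac\varsigma2\bar\omega^\top Y\bar\omega .
\]
Then \(\Phi(w)=\eta r^2\bar\Phi(w/r)\) is the reduced objective of an instance~\eqref{eq:inst} with
\[
l=-\kappa\eta r\,e_{i_1},\qquad A=\eta I+B_{\mathbf i}+\eta\varsigma Y .
\]
By~\eqref{eq:tri}, the matrix \(B\) is tridiagonal, and it does not depend on \(n_0\). Only \(A\) depends on the random choices.

\emph{Admissibility.} Suppose that \(\|Y\|\le3\). Using~\eqref{eq:green}, \eqref{eq:tri}, \(\lambda\ge s_*\) and \(\eta m^2\le1\), we obtain
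\[
\|A\|\le1/s_*+\eta(3+4m^2+2\gamma)+1/8\le10+1/s_* .
\]
Each \(\Psi_i\) is convex with minimum \(0\) at the origin. So Lemma~\ref{lem:chain}(a) gives
\begin{equation}\label{eq:coer}
\bar\Phi\ge-C_4T,\qquad\langle\xi,\bar\omega\rangle\ge\|\bar\omega\|^2/5-C_4T\quad\text{for }\xi\in\partial\bar\Phi(\bar\omega),
\end{equation}
with \(C_4\) depending only on \(\alpha\). Take \(T=\lfloor\Delta/(C_4\eta r^2)\rfloor\). By Lemma~\ref{lem:red}(a), the instance satisfies Assumption~\ref{as:f}.

\emph{Stationary points.} Still assuming \(\|Y\|\le3\), let \(x\) be \(\epsilon\)-stationary. Put \(\bar\omega=w'/r\), with \(w'\) from Lemma~\ref{lem:red}(b). Then \(\dist(0,\partial\bar\Phi(\bar\omega))\le\kappa/16\). By~\eqref{eq:coer}, \(\|\bar\omega\|\le C\sqrt T\), with \(C\) independent of \(N\), \(\varsigma\) and \(n_0\). We now fix \(N\) so large and \(\varsigma\) so small that, on this ball, the terms containing \(U\) and \(Y\) have a total gradient of norm at most \(\kappa/16\). These choices do not depend on \(n_0\). Lemma~\ref{lem:chain}(b) then gives \(\bar\omega_{i_Q}>1\). Since \(\|w'-w(x)\|\le\sqrt2\epsilon\le r/2\),
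\begin{equation}\label{eq:overlap}
\frac{w(x)_{i_Q}}{\|w(x)\|}\ge\frac1{C\sqrt T}.
\end{equation}

\emph{Conclusion.} An algorithm with at most \((Q-2)/2\) oracle calls can be simulated with \(Q-2\) products with \(A-\eta I\). By Lemma~\ref{lem:hide}, its output satisfies~\eqref{eq:overlap} with probability tending to \(0\) as \(n_0\to\infty\). Since \(\PP(\|Y\|\le3)\to1\), it cannot succeed with probability \(1/2\) on every admissible instance. Therefore \(\cN_h(\epsilon)>(Q-2)/2\). Finally, \(Q\) is of order \(Tm\asymp r^{-2-3\alpha/2}\asymp\epsilon^{-\beta(\alpha)}\).
\end{proof}

\begin{theorem}\label{th:main}
Let \(h\) satisfy Assumption~\ref{as:h}; for instance, let \(h\) be semialgebraic. For all \(L_H\ge L_0\) and \(L_C,\Delta>0\),
\[
\lim_{\epsilon\downarrow0}\frac{\log\cN_h(\epsilon)}{\log(1/\epsilon)}=\frac{4+3\alpha_*}{2+2\alpha_*}.
\]
The limit is the same if only deterministic algorithms are allowed.
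\end{theorem}
\begin{proof}
For the upper bound, use PGM if \(\alpha_*=0\), and otherwise let \(\alpha\uparrow\alpha_*\) in Theorem~\ref{th:upper}. Both methods are deterministic. For the lower bound, apply Theorem~\ref{th:lower} with \(\alpha=1\) if \(\alpha_*=1\), and otherwise let \(\alpha\downarrow\alpha_*\).
\end{proof}

\begin{remark}
Some lower bound on \(L_H\) is necessary. If \(h\) is strongly convex with modulus larger than \(L_H\), then \(\varphi\) is strongly convex and PGM converges linearly.
\end{remark}

\section{Examples}\label{sec:ex}

Where \(h\) is smooth, \(s=1/(1+h'')\) and \(s'=-h'''/(1+h'')^3\), with the derivatives of \(h\) evaluated at \(P(z)\). These formulas verify Assumption~\ref{as:h} for all entries of Table~\ref{tab}, including irrational \(p\).

For \(h(x)=|x|^p\) with \(1<p<2\), the function \(s(z)\) is asymptotic to a positive multiple of \(|z|^\nu\) at the origin, where \(\nu=(2-p)/(p-1)\). Note that \(\nu=q-1\), where \(q\) is the order of subregularity of \(\partial h\). For \(2<p<3\), the function \(s(z)-1\) is asymptotic to a negative multiple of \(|z|^{p-2}\).

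\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Complexity exponents given by Theorem~\ref{th:main}.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
Regularizer \(h\)&Behavior of \(s\)&\(\alpha_*\)&\(\beta(\alpha_*)\)\\\hline
\(|x|\), elastic net, Huber, bounds&jump&\(0\)&\(2\)\\\hline
\(0\), \(-\log x\), \(x\log x\)&Lipschitz&\(1\)&\(7/4\)\\\hline
\(|x|^p\), \(1<p\le\frac32\) or \(p\ge3\)&Lipschitz&\(1\)&\(7/4\)\\\hline
\(|x|^p\), \(\frac32<p<2\)&\(c_+=c_->0\)&\(1\)&\(7/4\)\\\hline
\(|x|^p\), \(2<p<3\)&\(c_+=c_-<0\)&\(p-2\)&\(\frac{3p-2}{2p-2}\)\\\hline
\(x^p\) on \(x\ge0\), \(\frac53<p<2\)&\(c_+>0=c_-\)&\(\frac{4-2p}{p-1}\)&\(\frac{4-p}{3-p}\)\\\hline
\(x_+^{9/5}+16x_-^{9/5}\)&\(c_+=32c_->0\)&\(0.514\ldots\)&\(1.830\ldots\)\\\hline
\end{tabular}
\end{table}

\subsection{Smoothness does not determine the exponent}

Consider \(|x|^{9/5}\), the asymmetric penalty \(x_+^{9/5}+16x_-^{9/5}\), the function \(x^{9/5}\) restricted to \(x\ge0\), and \(|x|^{9/4}\). In all four cases \(s\) has a single singular point, with \(\nu=1/4\). Their exponents are \(7/4\), \(1.830\ldots\), \(11/6\) and \(19/10\), respectively.

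The second exponent is transcendental. Here \(c_-/c_+=16^{-5/4}=1/32\), so \(\alpha_*=\frac2\pi\arg u\) with \(u=e^{{\rm i}\pi/4}-1/32\). Thus \(e^{{\rm i}\pi\alpha_*}=u/\bar u\) lies in the field \(\mathbb Q(e^{{\rm i}\pi/4})\). The only roots of unity in this field are the eighth roots, and \(1/2<\alpha_*<3/4\). Hence \(\alpha_*\) is irrational. If it were algebraic, \(e^{{\rm i}\pi\alpha_*}\) would be transcendental by the Gelfond--Schneider theorem. So \(\alpha_*\) is transcendental, and so is \(\beta(\alpha_*)\).

\subsection{The group penalty}

The exponent is also \(2\) for \(g(x)=\sum_i\|x_{J_i}\|\) with disjoint groups of any fixed size. Take a hard instance for \(h=|\cdot|\), and place each of its variables in the first coordinate of its own group. Add to \(f\) half the squared norm of the remaining coordinates, and start these at zero. The gap and the smoothness bounds are unchanged. The vector \(x-\nabla f(x)\) vanishes on the added coordinates, so the new residual contains the old one as a subvector. Theorem~\ref{th:lower} therefore applies, and PGM gives the matching exponent.

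\section{Conclusions}\label{sec:con}

For a separable semialgebraic regularizer, the benefit of Hessian smoothness to matrix-free methods is determined by the single number \(\alpha_*\). Below this order, a nonlocal inequality turns negative curvature into a long descent step. Above it, the regularizer can be assembled into a chain that every algorithm must traverse one coordinate at a time. For the \(\ell_1\) and group penalties used in~\cite{Z24}, no method based on gradients and Hessian-vector products has a better dimension-free exponent than PGM. For every bridge penalty with \(1<p<2\), the exponent of the smooth problem is attainable.

Our bounds leave a factor \(\epsilon^{o(1)}\) undetermined. The hard instances have very large dimension, which we have not estimated, so better dimension-dependent bounds remain possible. Algorithm~\ref{alg} uses exact one-dimensional searches and known constants, and we make no claim about its practical performance.

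\appendix
\section{Proof of Lemma~\ref{lem:hide}}\label{app}

Write \(d=2n_0\) and \(X=B_{\mathbf i}+\varsigma Y\). By orthonormalizing, and adding queries if necessary, we may assume that the queries \(v^1,\dots,v^{Q-2}\) are orthonormal. Let \(v^{Q-1}\) be the output. Let \(M_t\) be the orthogonal projector onto the complement of \(v^1,\dots,v^{t-1}\). By symmetry of \(X\), the earlier answers determine \((I-M_t)Xv^t\), so we take \(M_tXv^t\) as the \(t\)th answer.

Condition on \(\mathbf i\), the random seed and the first \(t-1\) answers. By orthogonal invariance of the GOE and induction on \(t\), the matrix \(M_tYM_t\) is then a GOE matrix on the range of \(M_t\), with off-diagonal variance \(1/d\). Hence the conditional law of the \(t\)th answer is Gaussian, with
\begin{equation}\label{eq:gauss}
\text{mean }M_tB_{\mathbf i}v^t\qquad\text{and covariance }\frac{\varsigma^2}d\big(M_t+v^t(v^t)^\top\big).
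\end{equation}

Call a sequence of random variables \emph{tight} if it is bounded in probability as \(n_0\to\infty\). We prove the following statement for \(t=1,\dots,Q-1\):
\[
({\rm H}_t)\qquad\sqrt d\,v^k_{i_j}\text{ is tight for all }k\le t\text{ and }j>t.
\]
The lemma follows from \(({\rm H}_{Q-1})\).

The vector \(v^1\) is independent of \(\mathbf i\). So \(\mathbb E(v^1_{i_j})^2\le1/(n_0-Q)\) for \(j>1\), which proves \(({\rm H}_1)\).

Assume \(({\rm H}_t)\), where \(t\le Q-2\). Let \(B'\) be obtained from \(B\) by keeping its leading principal submatrix of order \(t+1\) and setting all other entries to zero. Let \(\PP\) be the joint law of \(\mathbf i\), the seed and the first \(t\) answers. Let \(\PP'\) be the same law with \(B'\) in place of \(B\). By~\eqref{eq:gauss}, under \(\PP\) we can write
\[
\log\frac{d\PP}{d\PP'}=\sum_{k=1}^t\Big(\tau_kN_k+\frac{\tau_k^2}2\Big),\qquad0\le\tau_k\le\frac{\sqrt d}\varsigma\big\|(B-B')_{\mathbf i}v^k\big\|,
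\]
where each \(N_k\) is standard normal. Since \(B\) is tridiagonal, \((B-B')_{\mathbf i}v^k\) involves only the coordinates \(v^k_{i_j}\) with \(j\ge t+1\). By \(({\rm H}_t)\), the likelihood ratio \(d\PP/d\PP'\) is therefore tight under \(\PP\).

Now let \(k\le t+1\) and \(j>t+1\). Under \(\PP'\), the answers depend on \(\mathbf i\) only through \(i_1,\dots,i_{t+1}\). Given these indices, the seed and the answers, the vector \(v^k\) is determined, and \(i_j\) is uniform on a set of at least \(n_0-Q\) indices. By Markov's inequality, for all \(a,b>0\),
\[
\PP\big(d\,(v^k_{i_j})^2>a\big)\le\PP\Big(\frac{d\PP}{d\PP'}>b\Big)+\frac{b\,d}{a(n_0-Q)} .
\]
Choosing first \(b\) and then \(a\) large proves \(({\rm H}_{t+1})\).\qed

\end{document}
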